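# Robust censored regression: the exact condition on the number of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression under random right censoring when a vanishing proportion $\pi_\alpha$ of the observations are outliers. Beyhum and Van Keilegom proved asymptotic normality of an $\ell_1$-penalized Stute estimator under a condition that allows fewer than $n^{\pi_{uc}-1/2}$ outliers, where $\pi_{uc}$ is the probability of being uncensored. We show that, with a different $\ell_1$ penalty, the admissible number of outliers does not depend on the censoring. Let $\omega(\epsilon)$ be the largest contribution of an event of probability $\epsilon$ to the expected norm of the least squares score. The new estimator converges at rate $n^{-1/2}+\omega(\pi_\alpha)$. It is asymptotically equivalent to Stute's estimator on the uncontaminated sample whenever $\sqrt n\,\omega(\pi_\alpha)\to0$. Conversely, if this condition fails, no estimator has a centered normal limit at rate $\sqrt n$ throughout a neighborhood of the distribution. For Gaussian errors and bounded covariates, the threshold is $\sqrt{n/\log n}$ outliers. Only second-moment conditions are needed, and the outliers may be adversarial and may affect the covariates. We also give a consistent variance estimator, a data-driven penalty and a second step estimator.

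## 1. Introduction

Consider the model
$$T_i=X_i^\top\beta+\alpha_i+\xi_i,\qquad i=1,\dots,n,\tag{1}$$
with $\beta\in\mathbb R^p$, $p$ fixed, and $\mathbb E[X_i\xi_i]=0$. The shift $\alpha_i$ is arbitrary and is nonzero with probability at most $\pi_\alpha$. The response is censored by an independent variable $C_i$, so that one observes $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. For log-durations, this is an accelerated failure time model with outliers.

Beyhum and Van Keilegom [5], henceforth BVK, add an $\ell_1$ penalty on the shifts to the Kaplan–Meier weighted least squares criterion of Stute [21]. Their Theorem 2.2 gives the same normal limit as in the absence of outliers, provided in particular that
$$n^{3/2-\pi_{uc}+3\lambda_0}\,\max_i\|X_i\|\;\pi_\alpha=o_P(1),\tag{B}$$
where $\lambda_0>0$ is a tuning constant. This condition tightens as censoring increases. If $\pi_{uc}\le1/2$, it forces the expected number of outliers to tend to zero.

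We replace (B) by
$$\sqrt n\,\omega(\pi_\alpha)\to0,\qquad\text{where }\ \omega(\epsilon)=\sup_{\mathbb P(A)\le\epsilon}\mathbb E\big[\|X\xi\|1_A\big],\tag{R}$$
and prove that (R) is both sufficient and necessary. The censoring distribution does not appear in it. We also remove the tail condition of BVK on the errors and their second integrability condition, and we allow a larger class of outliers. The estimator still solves a convex program.

BVK control the effect of each outlier through the largest Kaplan–Meier weight. We instead condition on all the lifetimes, contaminated or not, and use only the randomness of the censoring times. Each weight then has expectation at most $1/n$, wherever the outliers are placed. Moreover, away from the right tail, $k$ outliers change the weight of a regular observation by a relative amount of order only $\sqrt k/n$.

**Related literature.** Other robust methods for censored regression include [8, 11, 18], which focus on breakdown points or influence functions. To our knowledge, [5] is the strongest available result on inference with a growing number of outliers in model (1). Its uncensored counterpart is [4].

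Without censoring, quantities such as $\omega$ are known to govern robust mean estimation [12, 14, 20]. See [16] for Gaussian approximation under contamination and [15] for regression.

The link between $\ell_1$-penalized shifts and Huber's loss is described in [7, 19]. The resulting score is of the Hampel–Krasker type [10], with a threshold that depends on $n$ as in [23].

Our study of the weights uses Efron's redistribution of mass to the right [6] and the censoring martingales of inverse probability weighting [17]. The first-moment bound is a conditional form of Mauro's inequality [13]. Akritas [1] already weakened Stute's integrability conditions for uncontaminated data. The lower bounds combine the classical two-point argument for contamination models [9] with a diagonal construction in the spirit of [3].

**Outline.** Section 2 contains the estimators and all the main results, and Section 3 treats computation. The asymptotic variance, the inequalities for the weights and the proofs are in Appendices A, B and C.

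**Notation.** The Euclidean and operator norms are written $\|\cdot\|$. For a distribution function $G$, we set $\bar G=1-G$. For a set of indices $S$, we write $\sum_S$ for $\sum_{i\in S}$ and $w(S)=\sum_Sw_i$. The map $h_\lambda(v)=v\min(1,\lambda/\|v\|)$ is the projection onto the ball of radius $\lambda$.

## 2. Estimation results

### 2.1. Probabilistic framework

The clean pairs $(\tilde X_i,\tilde T_i)$ are i.i.d. with a law $P$ that does not depend on $n$. Put $\xi_i=\tilde T_i-\tilde X_i^\top\beta$ and $\varphi_i=\tilde X_i\xi_i$. We drop the index for a generic copy, and $F$ denotes the distribution function of $\tilde T$.

The contaminated pairs $(X_i,T_i)$ may depend in any way on the whole clean sample. Let
$$O=\{i:(X_i,T_i)\ne(\tilde X_i,\tilde T_i)\},\qquad I=\{1,\dots,n\}\setminus O.$$
We suppose that $\mathbb E|O|\le n\pi_\alpha$, where $0<\pi_\alpha\to0$. The data are $(Y_i,\delta_i,X_i)_{i\le n}$. We write $\mathcal A$ for the $\sigma$-field generated by all the clean and contaminated pairs. The setting of BVK is the case of i.i.d. outliers with $X_i=\tilde X_i$.

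### 2.2. Main estimator

With $R_j=|\{l:Y_l\ge Y_j\}|$, the Kaplan–Meier weights are
$$w_i=\frac{\delta_i}{n}\prod_{j:\ \delta_j=0,\ Y_j<Y_i}\frac{R_j}{R_j-1}.$$
Let $\tilde Y_i,\tilde\delta_i,\tilde w_i$ be the corresponding quantities for the clean pairs, censored by the same $C_i$. Our benchmark is the infeasible Stute estimator $\hat\beta^o$, which minimizes $\sum_i\tilde w_i(\tilde Y_i-\tilde X_i^\top b)^2$.

For $\lambda>0$, we define
$$(\hat\beta,\hat a)\in\operatorname*{arg\,min}_{b\in\mathbb R^p,\ a\in\mathbb R^n}\ \sum_{i=1}^nw_i\Big\{\big(Y_i-X_i^\top b-\|X_i\|a_i\big)^2+2\lambda|a_i|\Big\}.\tag{2}$$
Any measurable choice of minimizer may be used. Minimizing over $a$ leaves a convex, differentiable weighted sum of Huber losses, with gradient $-2\Psi(b)$, where
$$\Psi(b)=\sum_{i=1}^nw_i\,h_\lambda\big(X_i(Y_i-X_i^\top b)\big).$$
In particular $\Psi(\hat\beta)=0$.

The penalty of BVK clips the $i$th residual at a level proportional to $w_i^{-1/2}$. With their tuning, that level is about $n^{\lambda_0+(1-\pi_{uc})/2}$ for a typical observation. In (2) the level does not depend on the weight, so the outliers contribute at most $\lambda w(O)$ to $\Psi$.

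### 2.3. Assumptions

**Assumption 2.1.** The matrix $\Sigma_X=\mathbb E[\tilde X\tilde X^\top]$ is finite and positive definite, $\mathbb E\varphi=0$, and $\mathbb E\|\varphi\|>0$.

**Assumption 2.2.**

(i) The $C_i$ are i.i.d. with a fixed distribution function $G$, and are jointly independent of $\mathcal A$.

(ii) $F$ and $G$ are continuous, and $\bar G(\tilde T)>0$ almost surely.

(iii) $\mathbb E[\|\varphi\|^2/\bar G(\tilde T)]<\infty$.

Parts (i) and (ii) correspond to the independence, continuity and follow-up conditions of BVK. Part (iii) is the first of their two integrability conditions. We use neither the second one nor their condition that $\max_i|\xi_i|=o_P(n^t)$ for all $t>0$.

Let $q(u)=\inf\{t\ge0:\mathbb P(\|\varphi\|>t)\le u\}$. The modulus in (R), computed under $P$, is $\omega(\epsilon)=\int_0^\epsilon q(u)\,du$. Since $q$ is nonincreasing and square integrable, $\omega$ is nondecreasing and concave, and
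$$\epsilon\,\mathbb E\|\varphi\|\le\omega(\epsilon)=\epsilon q(\epsilon)+\mathbb E\big(\|\varphi\|-q(\epsilon)\big)_+=o(\sqrt\epsilon).\tag{3}$$
In particular $q(\epsilon)\le\omega(\epsilon)/\epsilon$, so that
$$\mathbb P(\|\varphi\|>t)\le\epsilon\quad\text{and}\quad\mathbb E(\|\varphi\|-t)_+\le\omega(\epsilon)\qquad\text{for all }t\ge\omega(\epsilon)/\epsilon.\tag{4}$$

**Assumption 2.3.** The penalty level is deterministic, $\lambda\pi_\alpha\to0$, and $\lambda\ge2\omega(\pi_\alpha)/\pi_\alpha$ for large $n$.

Such a level always exists. A data-driven choice is given in Section 2.5.

The conditions of BVK imply (R). Indeed, (B) and their tail condition give $\sqrt n\,\pi_\alpha\max_i\|\varphi_i\|=o_P(1)$. This maximum is at least $q(1/n)$ with probability at least $1-e^{-1}$, so $\sqrt n\,\pi_\alpha q(1/n)\to0$. Now use (3) and $\omega(\pi_\alpha)\le\omega(1/n)+\pi_\alpha q(1/n)$.

The first two examples below use the values of $\pi_{uc}$ chosen by BVK.

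**Example 1.** For bounded covariates and independent Gaussian errors, $\omega(\epsilon)\asymp\epsilon\sqrt{\log(1/\epsilon)}$. Hence (R) means $n\pi_\alpha=o(\sqrt{n/\log n})$. With $\pi_{uc}=7/8$, condition (B) requires $n\pi_\alpha=o(n^{3/8-3\lambda_0})$.

**Example 2.** For sub-Gaussian covariates and errors, (R) holds if $n\pi_\alpha=o(\sqrt n/\log n)$. With $\pi_{uc}=3/4$, condition (B) requires at least that $n\pi_\alpha=o(n^{1/4-3\lambda_0})$.

**Example 3.** If $\mathbb P(\|\varphi\|>t)\asymp t^{-m}$ with $m>2$, then (R) means $n\pi_\alpha=o(n^{(m-2)/(2m-2)})$. Errors with polynomial tails are excluded in [5].

### 2.4. Convergence results

We begin with the rate of convergence, which holds however slowly $\pi_\alpha$ tends to zero.

**Theorem 2.1.** *Under Assumptions 2.1–2.3,*
$$\|\hat\beta-\hat\beta^o\|=o_P(n^{-1/2})+O_P(\lambda\pi_\alpha).$$
*In particular, if $\lambda=O(\omega(\pi_\alpha)/\pi_\alpha)$, then*
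$$\|\hat\beta-\beta\|=O_P\big(n^{-1/2}+\omega(\pi_\alpha)\big).$$

In Example 1 the contamination term is $\pi_\alpha\sqrt{\log(1/\pi_\alpha)}$, whereas Theorem 2.1 of BVK gives $n^{1-\pi_{uc}+3\lambda_0}\pi_\alpha$. The next theorem is our main positive result. The matrices $\Sigma$ and $\hat V$ are defined in Appendix A.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 and condition (R) hold. Take any $\lambda$ that satisfies Assumption 2.3 and $\sqrt n\,\lambda\pi_\alpha\to0$, which (R) makes possible. Then $\sqrt n(\hat\beta-\hat\beta^o)=o_P(1)$ and*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,V),\qquad V=\Sigma_X^{-1}\Sigma\Sigma_X^{-1}.$$
*Moreover, $\hat V\to V$ in probability.*

The matrix $V$ is the variance obtained by Stute and by BVK. If $\|\varphi\|$ has moments of all orders, one may take $\lambda=n^{\lambda_0}$ with any $\lambda_0\in(0,1/2)$, provided that $n^{1/2+\lambda_0}\pi_\alpha\to0$. To see this, apply the theorem with $\max(\pi_\alpha,1/n)$ in place of $\pi_\alpha$.

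### 2.5. Data-driven penalty and second step estimator

Write $\hat\beta(\lambda)$ for the estimator (2). The observations it flags as outliers are
$$\hat J(\lambda)=\big\{i:\ w_i>0,\ \|X_i(Y_i-X_i^\top\hat\beta(\lambda))\|>\lambda\big\}.$$
Given a deterministic budget $\kappa>0$, let $\hat\lambda$ be the smallest $\lambda\in\{1,2,4,\dots\}$ such that $w(\hat J(\lambda))\le\kappa$. It exists because (2) reduces to weighted least squares for large $\lambda$. As in [5], we also refit: $\hat\beta^{(2)}$ minimizes $\sum_{i\notin\hat J(\hat\lambda)}w_i(Y_i-X_i^\top b)^2$.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold, that $\kappa\to0$ and that $\pi_\alpha=o(\kappa)$. Then*
$$\|\hat\beta(\hat\lambda)-\hat\beta^o\|+\|\hat\beta^{(2)}-\hat\beta^o\|=o_P(n^{-1/2})+O_P(\omega(\kappa)).$$
*If $\sqrt n\,\omega(\kappa)\to0$, both estimators have the limit law of Theorem 2.2, and $\hat V$ computed from $\hat\lambda$ and $\hat\beta(\hat\lambda)$ is consistent.*

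Concavity gives $\omega(\kappa)\le(\kappa/\pi_\alpha)\omega(\pi_\alpha)$, so a suitable $\kappa$ exists whenever (R) holds. The single choice $\kappa=n^{-1/2}(\log n)^{-2}$ works for every sub-exponential $\|\varphi\|$ and every $\pi_\alpha=o(\kappa)$.

### 2.6. Lower bounds

Let $\mathcal P(\epsilon)$ be the set of laws of pairs $(\tilde X,T')$ such that $T'$ has a continuous distribution,
$$\tilde T-|\xi|\le T'\le\tilde T,\qquad\text{and}\qquad\mathbb P(T'\ne\tilde T)\le\epsilon.$$
For $Q\in\mathcal P(\epsilon)$, let $\beta(Q)$ be the coefficient of the best linear predictor. The censoring distribution remains $G$.

We call an estimator $\check\beta$ *valid along* $(Q_n)$ if $\sqrt n(\check\beta-\beta(Q_n))$ has a centered normal limit whenever the clean pairs have law $Q_n$ and are contaminated as in Section 2.1 and Assumption 2.2(i). The estimator may use knowledge of $P$, $G$ and $\pi_\alpha$. Finally, let $\omega_X$ be defined like $\omega$, with $\|\tilde X\|^2$ in place of $\|\varphi\|$.

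**Theorem 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $c=(32p\|\Sigma_X\|)^{-1}$.*

*(i) Take any estimator $\check\beta$ and any infinite set $\mathcal S$ of sample sizes. There are a law $Q\in\mathcal P(1)$ not depending on $n$, a unit vector $u$, and a contamination of level $\pi_\alpha$ such that*
$$\mathbb P\Big(u^\top\big(\check\beta-\beta(Q)\big)\ge c\,\omega(\pi_\alpha)\Big)\ge\frac12\qquad\text{for infinitely many }n\in\mathcal S.$$

*(ii) There is an estimator that is valid along every sequence $Q_n\in\mathcal P(\pi_\alpha)$ if and only if (R) holds.*

*(iii) Suppose also that $\mathbb E[\|\tilde X\|^4/\bar G(\tilde T)]<\infty$ and $\omega_X=O(\omega)$. There is an estimator that is valid at every fixed $Q\in\mathcal P(1)$ if and only if (R) holds.*

*All the negative statements use only i.i.d. outliers in the response, as in model (1).*

Thus neither the term $\omega(\pi_\alpha)$ in Theorem 2.1 nor condition (R) in Theorem 2.2 can be improved. These bounds concern the model $\mathbb E[X\xi]=0$. They do not cover smaller models, such as those with symmetric errors.

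The additional conditions in (iii) hold for bounded covariates under the follow-up condition of BVK. Indeed, $1/\bar G(\tilde T)$ is then bounded on $\{|\xi|\le1\}$, while $\|\tilde X\|^4$ is at most a constant times $\|\varphi\|^2$ on $\{|\xi|>1\}$. Also $\omega_X(\epsilon)=O(\epsilon)$.

Independence between the outliers and the censoring times, which BVK also assume, cannot be dropped. Take $\tilde X=1$, and let $\tilde T$ and $C$ be exponential with rates $\mu\in(1/2,1)$ and $1-\mu$. Add $1$ to $\tilde T$ whenever $\tilde T>\log(1/\pi_\alpha)$. This moves $\beta$ by $\pi_\alpha^\mu$, but changes the observed pair only with probability $\pi_\alpha$. Outliers that may depend on the $C_i$ therefore force an error of order $\pi_\alpha^\mu$, much larger than $\omega(\pi_\alpha)\asymp\pi_\alpha\log(1/\pi_\alpha)$.

## 3. Computation

The alternating scheme of [5] applies to (2) after a change of threshold. Write $\alpha_i=\|X_i\|a_i$, discard the observations with $w_i=0$ or $X_i=0$ once the weights are computed, and repeat two steps.

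1. Let $b$ be the coefficient of the regression of $Y_i-\alpha_i$ on $X_i$ with weights $w_i$.
2. Set $\alpha_i=\operatorname{sign}(Y_i-X_i^\top b)\,\big(|Y_i-X_i^\top b|-\lambda/\|X_i\|\big)_+$.

Each step minimizes (2) exactly over one block of variables. To find $\hat\lambda$, double $\lambda$ until the observations with $\alpha_i\neq0$ have total weight at most $\kappa$.

## Appendix A. Technical conditions and asymptotic variance

### A.1. A result from [22]

Put $\bar H=\bar F\bar G$ and $\Lambda=-\log\bar G$. We often use
$$\int_{-\infty}^t\frac{d\Lambda}{\bar G}\le\frac1{\bar G(t)}.$$
For a function $f$ of $(\tilde X,\tilde T)$, let $f_i=f(\tilde X_i,\tilde T_i)$ and $\|f\|_G^2=\mathbb E[\|f\|^2/\bar G(\tilde T)]$. With $0/0=0$, define
$$\gamma^f(s)=\frac{\mathbb E[f1\{\tilde T>s\}]}{\bar H(s)},\qquad\psi^f=\frac{\tilde\delta f}{\bar G(\tilde Y)}+(1-\tilde\delta)\gamma^f(\tilde Y)-\int_{-\infty}^{\tilde Y}\gamma^f\,d\Lambda.$$

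Call $f$ *truncated* if it is bounded and vanishes on $\{\tilde T>t_0\}$ for some $t_0$ with $\bar F(t_0)>0$. By Assumption 2.2(ii), we then have $\bar G(t_0)>0$. By the same assumption, truncated functions are dense both in $L^1(P)$ and for $\|\cdot\|_G$.

We need only the following special case of [22, Theorem 1.1]: for truncated $f$,
$$\sqrt n\Big(\sum_i\tilde w_if_i-\mathbb Ef\Big)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}\psi^f\big).\tag{5}$$

### A.2. Asymptotic variance

The last two terms of $\psi^f$ form a centered martingale integral with second moment $\int\gamma^f\gamma^{f\top}\bar H\,d\Lambda$. Their cross moment with the first term is minus this matrix. Hence $\mathbb E\psi^f=\mathbb Ef$ and
$$\mathbb E[\psi^f\psi^{f\top}]=\Sigma(f):=\mathbb E\Big[\frac{ff^\top}{\bar G(\tilde T)}\Big]-\int\gamma^f\gamma^{f\top}\bar H\,d\Lambda.$$
The Cauchy–Schwarz inequality gives $\int\|\gamma^f\|^2\bar H\,d\Lambda\le\|f\|_G^2$, so $\Sigma(f)$ is continuous for $\|\cdot\|_G$. We set $\Sigma=\Sigma(\varphi)$.

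### A.3. Estimation of the asymptotic variance

For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^p$, let
$$\bar v_j=\frac1{R_j}\sum_{i:\,Y_i\ge Y_j}v_i,\qquad\Phi(v)=\frac1n\sum_iv_iv_i^\top-\frac1n\sum_j(1-\delta_j)\bar v_j\bar v_j^\top.$$
Put $\hat\varphi_i=h_\lambda(X_i(Y_i-X_i^\top\hat\beta))$ and $\hat v_i=nw_i\hat\varphi_i$. We define
$$\hat\Sigma_X=\sum_iw_iX_iX_i^\top1\{\|X_i\|^2\le\sqrt n\},\qquad\hat V=\hat\Sigma_X^{-1}\,\Phi(\hat v)\,\hat\Sigma_X^{-1}.$$

## Appendix B. Some results on the Kaplan–Meier weights

Assumptions 2.1 and 2.2 are in force from now on. We write $\mathbb E_{\mathcal A}$ for expectation given $\mathcal A$. Under this conditioning the lifetimes are constants. Almost surely, the $C_j$ are distinct from each other and from all the lifetimes.

Consider the filtration generated by $\mathcal A$ and the processes $1\{C_j\le s\}$. The processes
$$M_j(s)=1\{C_j\le s\}-\Lambda(C_j\wedge s)$$
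are orthogonal martingales with $d\langle M_j\rangle=1\{C_j\ge s\}\,d\Lambda$ (see [2, Chapter II]). They are the same for the clean and the contaminated sample.

Fix $i$ with $\bar G(T_i)>0$; otherwise $w_i=0$ almost surely. For $s,t\le T_i$, set
$$\mathcal R(s)=\{j\ne i:Y_j\ge s\},\qquad r(s)=|\mathcal R(s)|,\qquad\eta_j(s)=\frac{1\{j\in\mathcal R(s)\}}{r(s)},$$
$$Z_i(t)=\bar G(t)\prod_{j\ne i:\ C_j\le t}\big(1+\eta_j(C_j)\big),\qquad Z_i=Z_i(T_i).$$
Each $\eta_j$ is predictable, $Z_i(\cdot)$ does not involve $C_i$, and
$$nw_i=\delta_iZ_i/\bar G(T_i).\tag{6}$$
Finally, let $N_i=|\{j:T_j\ge T_i\}|$ and $d_i=1/(N_i\bar G(T_i))$.

If $B$ is binomial with parameters $N-1$ and $g$, direct summation gives
$$\mathbb E\frac1{B+1}\le\frac1{Ng},\qquad\mathbb E\frac1{(B+1)^2}\le\mathbb E\frac2{(B+1)(B+2)}\le\frac2{N^2g^2}.\tag{7}$$

**Lemma B.1.** *(i) For $\ell=1,2,3$ and $t\le T_i$, we have $\mathbb E_{\mathcal A}Z_i(t)^\ell\le\ell!$. In particular,*
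$$\mathbb E_{\mathcal A}w_i\le\frac1n,\qquad\mathbb E_{\mathcal A}w_i^2\le\frac2{n^2\bar G(T_i)}.$$
*(ii) We have*
$$1-\mathbb E_{\mathcal A}Z_i\le d_i,\qquad\mathbb E_{\mathcal A}(Z_i-2)_+\le2d_i,\qquad\mathbb E_{\mathcal A}(Z_i-1)^2\le4\sqrt{d_i}.$$

**Proof.** (i) The bounded process $Z^{[\ell]}(t)=\bar G(t)^\ell\prod_{j\ne i:\,C_j\le t}(1+\ell\eta_j(C_j))$ starts at $1$ and satisfies
$$dZ^{[\ell]}(s)=\ell Z^{[\ell]}(s-)\Big(\sum_j\eta_j\,dM_j-1\{r=0\}\,d\Lambda\Big).\tag{8}$$
Hence $\mathbb E_{\mathcal A}Z^{[\ell]}(t)\le1$. The nonzero values $\eta_j(C_j)$ are reciprocals of distinct positive integers. Every factor in
$$\prod_{r=1}^m\frac{(1+1/r)^\ell}{1+\ell/r}=\frac{\ell!\,(m+1)^\ell}{(m+1)\cdots(m+\ell)}\le\ell!$$
is at least one. Therefore $Z_i(t)^\ell\le\ell!\,Z^{[\ell]}(t)$. The bounds on $w_i$ follow from (6).

(ii) Let $\chi(r)=1-r\log(1+1/r)$ and $\chi(0)=1$, so that $0\le\chi(r)\le1/(r+1)$. Then
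$$\log Z_i=\sum_j\int_{-\infty}^{T_i}\log(1+\eta_j)\,dM_j-\int_{-\infty}^{T_i}\chi(r)\,d\Lambda.\tag{9}$$
For $s\le T_i$, the count $r(s)$ is at least a binomial variable with parameters $N_i-1$ and $\bar G(s)$. By (7), $\mathbb E_{\mathcal A}[-\log Z_i]\le d_i$. This gives the first claim. Together with (i), it also gives
$$\mathbb E_{\mathcal A}[Z_i-1-\log Z_i]\le d_i.$$
For $z>0$, both $(z-2)_+/2$ and $(\sqrt z-1)^2$ are at most $z-1-\log z$. The second claim follows. For the third, note that $(z-1)^2(\sqrt z+1)^2\le2(z^3+1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathcal A}(Z_i-1)^2\le\big\{\mathbb E_{\mathcal A}(\sqrt{Z_i}-1)^2\big\}^{1/2}\big\{2\,\mathbb E_{\mathcal A}(Z_i^3+1)\big\}^{1/2}\le\sqrt{14d_i}.\qquad\square$$

The next inequality holds for every configuration of the lifetimes. It will control the right tail.

**Lemma B.2.** *Let $f_1,\dots,f_n$ be $\mathcal A$-measurable vectors, with $f_i=0$ if $\bar G(T_i)=0$. Then*
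$$\mathbb E_{\mathcal A}\Big\|\sum_i(nw_i-1)f_i\Big\|\le5D,\qquad\text{where }D^2=\sum_i\frac{\|f_i\|^2}{\bar G(T_i)}.$$

**Proof.** For $i$ with $\bar G(T_i)>0$, define the mass
$$m_i(s)=1\{C_i>s\wedge T_i\}\,Z_i(s\wedge T_i)/\bar G(s\wedge T_i).$$
It starts at $1$ and ends at $nw_i$. Let $\mathcal R^+(s)=\{j:Y_j\ge s\}$ have size $\nu$, and let $\bar f$ be the average of the $f_j$ over this set. Just before time $s$, its members have a common mass $m$. When one of them is censored, its mass is shared equally among the others, or lost if $\nu=1$.

So if $C_j=s$ and $j\in\mathcal R^+(s)$, the sum $\sum_im_i(s)f_i$ jumps by
$$\Delta_j(s)=\begin{cases}m\,\dfrac{\nu}{\nu-1}(\bar f-f_j),&\nu\ge2,\\[2mm]-mf_j,&\nu=1.\end{cases}$$
Put $\Delta_j(s)=0$ for $j\notin\mathcal R^+(s)$. These processes are predictable and bounded. They vanish after $\max\{T_i:f_i\ne0\}$, a point where $\Lambda$ is finite. The sum changes only through these jumps, so
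$$\sum_i(nw_i-1)f_i=\sum_j\int\Delta_j\,dM_j+\int\sum_j\Delta_j\,d\Lambda.\tag{10}$$

We have $\sum_j\|\Delta_j(s)\|^2\le4\sum_{i:\,T_i\ge s}m_i(s-)^2\|f_i\|^2$. Lemma B.1(i) gives $\mathbb E_{\mathcal A}m_i(s-)^2\le2/\bar G(s)$ for $s\le T_i$. The martingale term in (10) therefore has conditional second moment at most $8D^2$.

The sum $\sum_j\Delta_j$ vanishes unless $\nu=1$. By (8) with $\ell=1$,
$$\mathbb E_{\mathcal A}\int m_i(s-)1\{\mathcal R^+(s)=\{i\}\}\,d\Lambda=\mathbb E_{\mathcal A}\int_{-\infty}^{T_i}Z_i(s-)1\{r(s)=0\}\,d\Lambda=1-\mathbb E_{\mathcal A}Z_i.$$
By Lemma B.1(ii), the expected norm of the last term of (10) is thus at most
$$\sum_i\|f_i\|\min(1,d_i)\le D\Big\{\sum_i\bar G(T_i)\min(1,d_i)^2\Big\}^{1/2}.$$

Relabel so that $T_1\ge\dots\ge T_n$. Then $N_i\ge i$, and $g_i=\bar G(T_i)$ is nondecreasing. Let $l$ be the first index with $lg_l\ge1$, or $l=n+1$ if there is none. In the sum in braces, the terms with $i<l$ add up to at most $(l-1)g_{l-1}\le1$. The others add up to at most
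$$\frac1{g_l}\sum_{i\ge l}\frac1{i^2}\le\frac2{lg_l}\le2.$$
We conclude because $\sqrt8+\sqrt3\le5$. $\square$

We now compare the weights in the two samples.

**Lemma B.3.** *Let $i\in I$ and $N_i^I=|\{j\in I:T_j\ge T_i\}|$. Then*
$$n\,\mathbb E_{\mathcal A}|w_i-\tilde w_i|\le\frac{12\sqrt{|O|}}{N_i^I\,\bar G(T_i)}.$$

**Proof.** We may assume that $k=|O|\ge1$. Put $N=N_i^I$ and $d=1/(N\bar G(T_i))$, and mark the quantities of the clean sample with a tilde. Then $d_i,\tilde d_i\le d$. By (6), the left-hand side equals $\mathbb E_{\mathcal A}|Z_i-\tilde Z_i|$.

Fix $s\le T_i$. If $r,\tilde r\ge1$, expanding the square gives $\sum_j(\eta_j-\tilde\eta_j)^2=|\mathcal R\triangle\tilde{\mathcal R}|/(r\tilde r)$. In all cases, including those with an empty risk set,
$$\sum_j(\eta_j-\tilde\eta_j)^2\le\frac{4|\mathcal R\triangle\tilde{\mathcal R}|}{(r+1)(\tilde r+1)}\le\frac{4\,|\{j\in O:C_j\ge s\}|}{(B+1)^2},$$
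where $B=|\{j\in I\setminus\{i\}:T_j\ge T_i,\ C_j\ge s\}|$. Given $\mathcal A$, the last numerator is independent of $B$, and $B$ is binomial with parameters $N-1$ and $\bar G(s)$. By (7),
$$\mathbb E_{\mathcal A}\sum_j(\eta_j-\tilde\eta_j)^2\le\frac{8k}{N^2\bar G(s)}.$$

Subtract the two versions of (9). Since $x\mapsto\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$, the martingale part has second moment at most $8kd^2$. Since $|\chi(r)-\chi(\tilde r)|\le1/(B+1)$, the remaining part has expected absolute value at most $d$. Thus
$$\mathbb E_{\mathcal A}|\log Z_i-\log\tilde Z_i|\le(\sqrt{8k}+1)d.$$
For $z,z'>0$, we have $|z-z'|\le2|\log z-\log z'|+(z-2)_++(z'-2)_+$. With Lemma B.1(ii), this gives
$$\mathbb E_{\mathcal A}|Z_i-\tilde Z_i|\le(2\sqrt{8k}+6)d\le12\sqrt k\,d.\qquad\square$$

**Lemma B.4.** *Let $S_n=\sum_i\tilde w_i\varphi_i$.*

*(i) We have $\mathbb E\,w(O)\le\pi_\alpha$, and $\mathbb E\sum_Iw_if_i\le\mathbb Ef$ for every function $f\ge0$.*

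*(ii) For integrable $f$, both $\sum_Iw_if_i$ and $\sum_i\tilde w_if_i$ converge in probability to $\mathbb Ef$.*

*(iii) We have $\sqrt nS_n\xrightarrow{d}\mathcal N(0,\Sigma)$ and $\hat\beta^o-\beta=\Sigma_X^{-1}S_n+o_P(n^{-1/2})$.*

*(iv) We have $\sum_Iw_i\varphi_i=S_n+o_P(n^{-1/2})+O_P(\omega(\pi_\alpha))$.*

**Proof.** Lemmas B.1 and B.2 apply to both samples.

(i) This follows from Lemma B.1(i), since $O$ is $\mathcal A$-measurable.

(ii) For truncated $f$, use Lemma B.2, the law of large numbers and $|O|=o_P(n)$. The general case follows from (i) by approximation in $L^1(P)$.

(iii) For truncated $f$, Lemma B.2 gives
$$\sqrt n\,\mathbb E\Big\|\sum_i\tilde w_i(\varphi_i-f_i)-\mathbb E(\varphi-f)\Big\|\le6\|\varphi-f\|_G.$$
The right-hand side can be made arbitrarily small. The limit law therefore follows from (5) and the continuity of $\Sigma(\cdot)$. The expansion follows from (ii), since $\hat\beta^o-\beta=(\sum_i\tilde w_i\tilde X_i\tilde X_i^\top)^{-1}S_n$.

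(iv) Lemma B.1(i) and (3) give
$$\mathbb E\sum_O\tilde w_i\|\varphi_i\|\le\pi_\alpha q(\pi_\alpha)+\mathbb E\big(\|\varphi\|-q(\pi_\alpha)\big)_+=\omega(\pi_\alpha).$$
It remains to prove that $\sum_I(w_i-\tilde w_i)\varphi_i=o_P(n^{-1/2})$.

Fix $t_0$ with $\bar F(t_0)>0$. Apply Lemma B.2 to each sample, with the same vectors $\varphi_i1\{i\in I,\ \tilde T_i>t_0\}$. This yields
$$\sqrt n\,\mathbb E\Big\|\sum_{i\in I,\ T_i>t_0}(w_i-\tilde w_i)\varphi_i\Big\|\le10\,\|\varphi1\{\tilde T>t_0\}\|_G,$$
which can be made arbitrarily small by the choice of $t_0$. Next, the $\mathcal A$-measurable event
$$\mathcal E=\big\{|\{j\in I:T_j\ge t_0\}|\ge n\bar F(t_0)/2\big\}\tag{11}$$
has probability tending to one. On this event, Lemma B.3 gives
$$\sqrt n\,\mathbb E_{\mathcal A}\sum_{i\in I,\ T_i\le t_0}|w_i-\tilde w_i|\,\|\varphi_i\|\le\frac{24}{\bar H(t_0)}\sqrt{\frac{|O|}n}\;\frac1n\sum_i\|\varphi_i\|=o_P(1).$$
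The conditional Markov inequality completes the proof. $\square$

## Appendix C. Proofs

The statements about $\hat V$ in Theorems 2.2 and 2.3 are proved together in Section C.3.

### C.1. Proof of Theorems 2.1 and 2.2

Let $i\in I$ with $w_i>0$. Then $Y_i=\tilde T_i$. The vector $h_\lambda(X_ie)$ equals $X_i$ times the scalar $e$ clipped at $\pm\lambda/\|X_i\|$. Consequently, for $u\in\mathbb R^p$,
$$h_\lambda\big(X_i(Y_i-X_i^\top(\beta+u))\big)=h_\lambda(\varphi_i)-\theta_i(u)X_iX_i^\top u$$
for some $\theta_i(u)\in[0,1]$. We may take $\theta_i(u)=1$ when $\|\varphi_i\|\le\lambda/2$ and $\|X_i\|^2\|u\|\le\lambda/2$. It follows that
$$\Psi(\beta+u)=\zeta(u)-A(u)u,\qquad A(u)=\sum_Iw_i\theta_i(u)X_iX_i^\top,$$
where
$$\sup_u\Big\|\zeta(u)-\sum_Iw_i\varphi_i\Big\|\le\lambda w(O)+\sum_Iw_i(\|\varphi_i\|-\lambda)_+=O_P(\lambda\pi_\alpha).\tag{12}$$
The last step uses Lemma B.4(i), (4) and Assumption 2.3. By Lemma B.4(iv),
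$$\sup_u\|\zeta(u)-S_n\|=o_P(n^{-1/2})+O_P(\lambda\pi_\alpha).\tag{13}$$

Let $\rho_n=(n^{-1/2}+\lambda\pi_\alpha)^{1/2}$, which tends to zero. By (3) and Assumption 2.3, $\liminf\lambda>0$. Together with (4), this shows that the event
$$\{\|\varphi\|>\lambda/2\}\cup\{\|\tilde X\|^2\rho_n>\lambda/2\}$$
has probability tending to zero. Since $\|\tilde X\|^2$ is integrable, Lemma B.4(i) and (ii) give
$$\sup_{\|u\|\le\rho_n}\|A(u)-\Sigma_X\|=o_P(1).$$

By (13) and Lemma B.4(iii), $\sup_u\|\zeta(u)\|=O_P(\rho_n^2)$. Hence, with probability tending to one, $u^\top\Psi(\beta+u)<0$ for all $u$ with $\|u\|=\rho_n$. By convexity, every minimizer then satisfies $\|\hat u\|<\rho_n$, where $\hat u=\hat\beta-\beta$. Solving $\Psi(\hat\beta)=0$, we get
$$\hat u=A(\hat u)^{-1}\zeta(\hat u)=\Sigma_X^{-1}S_n+o_P(n^{-1/2})+O_P(\lambda\pi_\alpha).$$
Theorem 2.1 and the first two claims of Theorem 2.2 now follow from Lemma B.4(iii). $\square$

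### C.2. Proof of Theorem 2.3

**Penalty level.** Put $s_n=n^{-1/2}+\omega(\kappa)$ and $\pi'=\sqrt{\pi_\alpha\kappa}$. For large $n$, we have $\pi_\alpha\le\pi'\le\kappa$. Since $s_n/\pi'\to\infty$ by (3), there is a grid point $\lambda^*\in[2s_n/\pi',4s_n/\pi']$.

Assumption 2.3 holds for $\lambda^*$ with $\pi'$ in place of $\pi_\alpha$. Theorem 2.1 thus gives $\|\hat\beta(\lambda^*)-\beta\|=O_P(s_n)$. By (4) and Lemma B.4(i),
$$w(\hat J(\lambda^*))\le w(O)+\sum_Iw_i1\{\|\varphi_i\|>\lambda^*/2\}+\frac{2\|\hat\beta(\lambda^*)-\beta\|}{\lambda^*}\sum_Iw_i\|X_i\|^2=O_P(\pi').$$
As $\pi'=o(\kappa)$, we have $\hat\lambda\le\lambda^*$ with probability tending to one. Therefore
$$\hat\lambda\,w(O)=O_P(s_n\pi_\alpha/\pi')=o_P(s_n).\tag{14}$$

**Flagged observations.** Let $J=\hat J(\hat\lambda)$. Since $w(J)\le\kappa$, for every function $f\ge0$ and every $t\ge0$,
$$\sum_{I\cap J}w_if_i\le t\kappa+\sum_Iw_i(f_i-t)_+.$$
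Apply this with $f=\|\varphi\|$ and $t=q(\kappa)$, and then with $f=\|\tilde X\|^2$ and $t=\kappa^{-1/2}$. Lemma B.4(i) and (3) yield
$$\sum_{I\cap J}w_i\|\varphi_i\|=O_P(\omega(\kappa)),\qquad\sum_{I\cap J}w_i\|X_i\|^2=o_P(1).\tag{15}$$

**First step.** Let $\hat u=\hat\beta(\hat\lambda)-\beta$, and define $\hat\varphi_i$ as in Section A.3 with $\lambda=\hat\lambda$. For $i\in I$ with $w_i>0$,
$$\hat\varphi_i=\vartheta_i(\varphi_i-X_iX_i^\top\hat u),\tag{16}$$
where $\vartheta_i\in[0,1]$, and $\vartheta_i=1$ for $i\notin J$. The equation $\sum_iw_i\hat\varphi_i=0$ becomes
$$\Big(\sum_Iw_i\vartheta_iX_iX_i^\top\Big)\hat u=\sum_Iw_i\vartheta_i\varphi_i+\sum_Ow_i\hat\varphi_i.$$
By (14), (15) and Lemma B.4, the matrix on the left is $\Sigma_X+o_P(1)$. For the same reasons, the right-hand side is $S_n+o_P(n^{-1/2})+O_P(\omega(\kappa))$. This proves the bound for $\hat\beta(\hat\lambda)$, and shows that $\hat u=O_P(s_n)$.

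**Second step.** The matrix $\Gamma=\sum_{i\notin J}w_iX_iX_i^\top$ dominates $\sum_{I\setminus J}w_iX_iX_i^\top=\Sigma_X+o_P(1)$. Hence $\|\Gamma^{-1}\|=O_P(1)$. The normal equations give
$$\Gamma\big(\hat\beta^{(2)}-\hat\beta(\hat\lambda)\big)=\sum_{i\notin J}w_i\hat\varphi_i=-\sum_Jw_i\hat\varphi_i.$$
By (14)–(16), the last sum is $o_P(s_n)+O_P(\omega(\kappa))$. This proves the bound for $\hat\beta^{(2)}$. The limit laws follow from Lemma B.4(iii). $\square$

### C.3. Consistency of the variance estimator

Here $\lambda$ is the penalty level of Theorem 2.2, or $\hat\lambda$ with $\sqrt n\,\omega(\kappa)\to0$. In both cases $\sqrt n\,\pi_\alpha\to0$, so the outliers contribute at most $\sqrt n\,w(O)=o_P(1)$ to $\hat\Sigma_X$. Lemma B.4(i) and (ii) then give $\hat\Sigma_X\to\Sigma_X$ in probability.

Write $|v|_n^2=n^{-1}\sum_i\|v_i\|^2$. The integers $R_j$ with $\delta_j=0$ are distinct, and $\bar v_j$ averages the first $R_j$ vectors in decreasing order of $Y$. Hardy's inequality gives $\sum_j(1-\delta_j)\|\bar v_j\|^2\le4\sum_i\|v_i\|^2$. Hence
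$$\|\Phi(v)-\Phi(v')\|\le5\,|v-v'|_n\,(|v|_n+|v'|_n).\tag{17}$$

For $i\in I$ with $w_i>0$, we have
$$\|\hat\varphi_i-\varphi_i\|\le e_i+\|X_i\|^2\|\hat\beta-\beta\|.$$
In Theorem 2.2 this holds with $e_i=(\|\varphi_i\|-\lambda)_+$, because $h_\lambda$ is $1$-Lipschitz. In Theorem 2.3 it holds with $e_i=\|\varphi_i\|1\{i\in J\}$, by (16). Setting $v_i^*=nw_i\varphi_i1\{i\in I\}$, we obtain
$$|\hat v-v^*|_n\le\sqrt n\,\lambda w(O)+\sqrt n\sum_Iw_ie_i+\sqrt n\|\hat\beta-\beta\|\Big(\sum_Iw_i^2\|X_i\|^4\Big)^{1/2}.$$
The first two terms are $o_P(1)$, by (12) or by (14) and (15). For any truncated scalar $g$, Lemma B.1(i) gives
$$\mathbb E\Big(\sum_Iw_i^2\|X_i\|^4\Big)^{1/2}\le\sqrt{2/n}\,\|g\|_G+\mathbb E\big|\|\tilde X\|^2-g\big|.$$
The left-hand side therefore tends to zero, and so $|\hat v-v^*|_n=o_P(1)$.

Now let $f$ be truncated at $t_0$, and put $v_i'=1\{i\in I\}\,\delta_if_i/\bar G(\tilde T_i)$. For $i\in I$, (6) gives
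$$v_i^*-v_i'=nw_i(\varphi_i-f_i)+(Z_i-1)v_i'.$$
By Lemma B.1(i), the squared $|\cdot|_n$-norm of the first part has expectation at most $2\|\varphi-f\|_G^2$. That of the second part is $o_P(1)$, by Lemma B.1(ii) on the event (11).

The $v_i'$ are bounded and $|O|=o_P(n)$. By the Glivenko–Cantelli theorem, uniformly in $s$ and in probability,
$$\frac1n\sum_iv_i'1\{Y_i\ge s\}\to\mathbb E[f1\{\tilde T>s\}],\qquad\frac1n\sum_i1\{Y_i\ge s\}\to\bar H(s).$$
Both $\bar v_j'$ and $\gamma^f(Y_j)$ vanish when $Y_j>t_0$, and $\bar H(t_0)>0$. Thus $\max_j\|\bar v_j'-\gamma^f(Y_j)\|=o_P(1)$. The censored clean observations have subdistribution $\bar H\,d\Lambda$, so the law of large numbers gives $\Phi(v')\to\Sigma(f)$ in probability.

Letting $\|\varphi-f\|_G\to0$ and using (17), we conclude that $\Phi(\hat v)\to\Sigma$ in probability. $\square$

### C.4. Proof of Theorem 2.4

Write $\pi_n$ for $\pi_\alpha$. Let $W=\Sigma_X^{-1}\tilde X|\xi|$, and let $U$ be uniform on $[0,1]$ and independent of $(\tilde X,\tilde T)$.

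Since $P$ has no atoms, some event of probability $\pi_n/2$ contributes $\omega(\pi_n/2)\ge\omega(\pi_n)/2$ to $\mathbb E\|\varphi\|$. Moreover,
$$\|\varphi\|/\|\Sigma_X\|\le\|W\|\le\sum_u(u^\top W)_+,$$
where $u$ runs over the $2p$ signed coordinate vectors. So there are such a vector $u_n$ and an event $A_n\in\sigma(\tilde X,\tilde T)$ with
$$\mathbb P(A_n)\le\pi_n/2,\qquad u_n^\top W>0\text{ on }A_n,\qquad\mathbb E[u_n^\top W1_{A_n}]\ge8c\,\omega(\pi_n).\tag{18}$$

For $A\in\sigma(\tilde X,\tilde T)$, let $Q_A$ be the law of $(\tilde X,\tilde T-U|\xi|1_A)$. Then $Q_A\in\mathcal P(\mathbb P(A))$ and
$$\beta(Q_A)=\beta-\tfrac12\mathbb E[W1_A].\tag{19}$$
If $A'\subset A$, the i.i.d. shifts $\alpha=U|\xi|1_{A\setminus A'}$ turn a sample from $Q_A$ into a sample from $Q_{A'}$. This is a contamination of level $\mathbb P(A\setminus A')$.

**Part (i).** Choose $n_1<n_2<\dots$ in $\mathcal S$ along which $u_n$ equals a fixed $u$, and put $\omega_j=\omega(\pi_{n_j})$. Both $\mathbb P(A_n)$ and $\mathbb E[\|W\|1_{A_n}]$ tend to zero. We may therefore take the sequence sparse enough that, for all $j$,
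$$\sum_{l>j}\mathbb P(A_{n_l})\le\pi_{n_j}/2,\qquad\sum_{l>j}\mathbb E[\|W\|1_{A_{n_l}}]\le2c\,\omega_j.$$
The events $B_j=A_{n_j}\setminus\bigcup_{l>j}A_{n_l}$ are disjoint. The nonnegative numbers $D_j=\frac12\mathbb E[u^\top W1_{B_j}]$ satisfy
$$D_j\ge3c\,\omega_j,\qquad\sum_{l>j}D_l\le c\,\omega_j.\tag{20}$$

We select some of the $B_j$ recursively. Let $K_j$ be the union of those selected before step $j$, and let $t_j=u^\top\beta(Q_{K_j})$. Let $\mu_j$ be a median of $u^\top\check\beta$ for a censored sample of size $n_j$ from $Q_{K_j}$. We select $B_j$ if and only if $\mu_j\ge t_j-2c\,\omega_j$.

Let $K$ be the union of all the selected events, and let $Q=Q_K$. By (19) and (20):

- if $B_j$ is selected, then $u^\top\beta(Q)\le t_j-3c\,\omega_j\le\mu_j-c\,\omega_j$;
- otherwise, $u^\top\beta(Q)\ge t_j-c\,\omega_j>\mu_j+c\,\omega_j$.

Since $\mathbb P(K\setminus K_j)\le\pi_{n_j}$, a sample of size $n_j$ from $Q$ can be contaminated into a sample from $Q_{K_j}$. For that contamination, $\mu_j$ is a median of $u^\top\check\beta$. One of the two cases occurs infinitely often. This proves (i), with $-u$ in place of $u$ in the second case.

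**Part (ii).** Suppose that (R) holds and $Q_n\in\mathcal P(\pi_n)$. A contaminated sample from $Q_n$ is also a contaminated sample from $P$, of level $2\pi_n$, and $\omega(2\pi_n)\le2\omega(\pi_n)$. In addition,
$$\|\beta(Q_n)-\beta\|\le\|\Sigma_X^{-1}\|\,\omega(\pi_n)=o(n^{-1/2}).$$
Theorem 2.2 with $\lambda=2\omega(\pi_n)/\pi_n$ shows that $\hat\beta$ is valid along $(Q_n)$.

Conversely, suppose that $\check\beta$ is valid both along the constant sequence $P$ and along $(Q_{A_n})$. A clean sample from $P$ is a contaminated sample from $Q_{A_n}$. For these data, both $\sqrt n(\check\beta-\beta)$ and $\sqrt n(\check\beta-\beta(Q_{A_n}))$ have centered normal limits. Their difference is deterministic, so it tends to zero. By (18) and (19), its norm is at least $4c\sqrt n\,\omega(\pi_n)$. Hence (R) holds.

**Part (iii).** Let $Q\in\mathcal P(1)$. Its score $\varphi'=\tilde X(T'-\tilde X^\top\beta(Q))$ satisfies
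$$\|\varphi'\|\le2\|\varphi\|+\|\tilde X\|^2\|\beta(Q)-\beta\|,$$
and $\bar G(T')\ge\bar G(\tilde T)$. So $Q$ satisfies Assumption 2.2, and its modulus is $O(\omega)$.

Under (R), take $\lambda=n^{-1/4}\omega(\pi_n)^{1/2}/\pi_n$. Then $\sqrt n\,\lambda\pi_n\to0$ and $\lambda\pi_n/\omega(\pi_n)\to\infty$, so Theorem 2.2 applies at every such $Q$. This includes the degenerate case $\varphi'=0$, because Section C.1 uses nondegeneracy only to obtain $\liminf\lambda>0$.

If (R) fails, then $\sqrt n\,\omega(\pi_n)\ge\varepsilon>0$ on an infinite set $\mathcal S$. For any estimator, part (i) gives a fixed $Q$ and a contamination such that
$$\mathbb P\big(\sqrt n\,u^\top(\check\beta-\beta(Q))\ge c\varepsilon\big)\ge1/2$$
infinitely often. By the portmanteau theorem, this rules out a centered normal limit. $\square$
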